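# Sparse CCA: The Price of a Gaussian Reduction from Planted Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational lower bounds for sparse canonical correlation analysis (CCA) and sparse PCA rest on reductions that turn a Planted Clique instance into Gaussian data. This paper asks what it costs to make the data Gaussian. The reduction of Gao, Ma and Zhou suggests an answer: it loses a logarithmic factor in signal strength, and it builds each observation from one row of the adjacency matrix. We show that the logarithm can be avoided but that mixing many rows cannot. First, no row-by-row reduction can work, whatever its running time. In particular, the reduction of Gao, Ma and Zhou is incorrect, although their hardness theorems remain true. Second, for reductions that place the spike on the clique, we determine up to constants the accuracy attainable with $b$ rows per observation. Finally, we give a reduction with no logarithmic loss. It yields hardness whenever $n\lambda^2=o(s_us_v)$ with diverging sparsities $s_u,s_v\le\sqrt n$, and it matches the spectral algorithm for sparse PCA up to a constant when $p\asymp n$ and $s\ge\sqrt n$.

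## 1 Introduction

Sparse CCA looks for a few coordinates of $X\in\mathbb R^p$ and a few coordinates of $Y\in\mathbb R^m$ with highly correlated linear combinations. In the rank one Gaussian canonical pair model [7],
$$
\Sigma_{xy}=\lambda_1\Sigma_xuv'\Sigma_y,\qquad u'\Sigma_xu=v'\Sigma_yv=1,\qquad \|u\|_0\le s_u,\quad \|v\|_0\le s_v. \tag{1}
$$
Gao, Ma and Zhou [10] constructed a polynomial-time estimator that is rate optimal when $\lambda_1\ge\lambda$ and
$$
n\lambda^2\ge Cs_us_v\log(p+m). \tag{2}
$$
To show that such a condition cannot be dropped, they proposed a reduction from Planted Clique to the Gaussian spiked covariance model, followed by a reduction from that model to (1).

The difficulty lies in making the output Gaussian. The earlier reduction of Berthet and Rigollet [2] turns the neighborhood of one vertex into one observation and loses no logarithm, but its output is only subgaussian. The reduction in [10] keeps this row-by-row form and gives up a factor $(\log N)^2$ in signal strength, where $N$ is the number of vertices. Later reductions to and from the spiked model [3, 5, 6] combine many rows, and they too are tight only up to logarithmic or subpolynomial factors.

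This leads to three questions. (1) Can a Gaussian observation be made from a single row? (2) If not, how many rows does it take? (3) Must Gaussianity cost a logarithmic factor?

### 1.1 Main contributions

**Gaussian data cannot be made row by row.** Call a reduction *$b$-local* if each observation is computed from at most $b$ rows of the adjacency matrix. The rows may be chosen adaptively, the observations may share randomness, and the running time is unrestricted. We prove that turning a clique of size $k$ into a detectable canonical correlation $\lambda$ requires $b\gtrsim\lambda N/k$. The reduction in [10] has $b=1$. We locate the error in its analysis and show that [10, Theorem 5.2] is false.

The closest precedent is an argument of Brennan and Bresler [3, Appendix B.2] that a reduction to the spiked model has to mix the neighborhoods instead of treating each in isolation. That paper still lists [10] among the established reductions, and we have not found the error recorded elsewhere. Rashtchian et al. [13] remark that they could not implement reductions to the spiked model in query or communication models.

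**Optimal locality.** Suppose the output has $n\asymp N$ observations with a spike of strength $\tau$ supported on the clique. We show that for $b\le cN/k$ the smallest Kullback–Leibler error of a $b$-local reduction has exact order
$$
n\,\min\Big\{\tau,\ \frac{\tau^2N}{bk}\Big\}^2 .
$$
At the parameters of [10], with $k=N^\beta$ and $1/4<\beta<1/2$, the error can be made to vanish with
$$
b=N^{\min\{3\beta-1/2,\ 1-\beta\}+o(1)} \tag{3}
$$
rows per observation and no fewer. This peaks at $N^{5/8}$ when $k=N^{3/8}$.

**No logarithmic loss.** The logarithm in [3, 5, 12] arises because each edge is first converted into a nearly Gaussian variable. A kernel that sends a fair bit to $N(0,1)$ sends the bit $1$ to a law with density at most twice the standard normal density. Such a law is within $N^{-c}$ of $N(\mu,1)$ only if $\mu^2\lesssim1/\log N$.

We show that this conversion is unnecessary. It suffices to match seven moments, which is possible with a constant $\mu$, and a random rotation then removes the remaining discrepancy. The best previous Planted Clique lower bounds for the spiked model [3, Theorem 1.2] require $\lambda$ to be a polylogarithmic factor below $(s/\sqrt n)\wedge1$. Under the same conjecture, and for $p\ge n$, we need only $\lambda=o((s/\sqrt n)\wedge 1)$.

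### 1.2 Organization

Section 2 defines the models and local reductions. Section 3 contains the results on locality. Section 4 presents the reduction without logarithmic loss, and Section 5 derives computational lower bounds from it. All proofs are in Section 6.

### 1.3 Notation

We write $a\wedge b$ for the minimum, $\mathbf 1_S$ for the indicator vector of $S$, $\phi$ for the standard normal density, and $\|\cdot\|_{\rm op}$ for the operator norm. The law of $W$ is $\mathcal L(W)$. Total variation distance and Kullback–Leibler divergence are $\mathsf{TV}$ and $D(\cdot\|\cdot)$. Observations are the rows of a data matrix. The letter $Z$ denotes an independent array of i.i.d. $N(0,1)$ variables. Constants $c,C>0$ are absolute and may change between appearances. Results of [10] are numbered as in its arXiv version.

## 2 Problem Formulation

### 2.1 Parameter spaces

Let $\mathcal P=\mathcal P(n,s_u,s_v,p,m,\lambda;M)$ consist of the laws of $n$ i.i.d. centered Gaussian pairs satisfying (1), where $\lambda\le\lambda_1\le1-M^{-1}$ and the eigenvalues of $\Sigma_x,\Sigma_y$ lie in $[M^{-1},M]$. Let $\mathcal P_0$ be the corresponding class with $\Sigma_{xy}=0$. The prediction loss of [10] is
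$$L(\hat u,u)=\min_\pm\|\Sigma_x^{1/2}(\hat u\pm u)\|^2 .$$
The trivial estimator $\hat u=0$ has loss one.

For sparse PCA, $\mathcal Q(n,s,p,\lambda)$ consists of the laws of $n$ i.i.d. draws from $N_p(0,I+\tau\theta\theta')$ with $\|\theta\|=1$, $\|\theta\|_0\le s$ and $\tau\in[\lambda,3\lambda]$. We put
$$
\mathbb Q_0=N(0,I),\qquad \mathbb Q_{S,\tau}=N\big(0,\,I+\tau\mathbf 1_S\mathbf 1_S'/|S|\big).
$$

### 2.2 Local reductions

The Planted Clique problem is to distinguish $\mathcal G(N,1/2)$ from $\mathcal G(N,1/2,k)$, in which a clique is added on $k$ uniformly chosen vertices. A reduction $\Phi$ maps the adjacency matrix $A$ and an independent random element $\omega$ to $n$ observations.

The reduction is **$b$-local** if each observation is a function of $\omega$ and at most $b$ rows of $A$. Each of these rows may be selected using $\omega$ and the rows already read for that observation. Different observations may read the same rows.

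Let $\mathcal L_0$ and $\mathcal L_1$ be the laws of the output under the two hypotheses. The error of $\Phi$ is
$$
\mathrm{err}(\Phi)=\inf_{\mathbb P_0}\mathsf{TV}(\mathcal L_0,\mathbb P_0)+\inf_{\mathbb P_1}\mathsf{TV}(\mathcal L_1,\mathbb P_1),
$$
where $\mathbb P_0$ and $\mathbb P_1$ range over all mixtures of members of $\mathcal P_0$ and $\mathcal P$.

As in [10, Remark 5.1], real arithmetic and univariate sampling have unit cost. Numerical parameters are supplied to the algorithms.

## 3 Optimal Locality

### 3.1 A lower bound for all reductions

The first result assumes nothing about how the canonical vectors or the marginal covariances depend on the clique.

**Theorem 3.1.** *Assume $n\lambda^2\ge C\big(s_u\log(ep)+s_v\log(em)\big)$ for a sufficiently large $C$. Then every $b$-local reduction satisfies*
$$
\mathrm{err}(\Phi)\ge 1-2e^{-n\lambda^2/200}-\frac{10\,bk}{N\lambda}.
$$

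The same bound, with $\lambda/3$ in place of $\lambda$, holds for reductions to $\mathbb Q_0^n$ versus $\mathcal Q(n,s,p,\lambda)$ when $\lambda\le1$. Indeed, the map $W\mapsto(W+Z,W-Z)/\sqrt2$ of [10] preserves locality and turns a spike $\tau$ into a canonical correlation $\tau/(2+\tau)$.

Algorithm 1 of [10] is $1$-local and is claimed to produce $\lambda\asymp k\eta_N$, where $\eta_N=k/(45N\log^2N)$. For $k\ge N^{1/3}\log^2N$ and $n\asymp p\asymp N$, Theorem 3.1 shows that this requires $b\gtrsim k/\log^2N$.

The error can be seen directly. That algorithm draws a number $\mu_i$ for each row. It then draws the entries $W_{ij}$ independently from densities proportional to
$$
\Big(\phi(x)\pm\frac Nk\Big[\frac{\phi(x-\mu_i)+\phi(x+\mu_i)}2-\phi(x)\Big]\Big)\mathbf 1\{|x|\le3\sqrt{\log N}\}, \tag{4}
$$
with the sign determined by an edge of the graph. Both densities are even. The coordinates of every observation are therefore uncorrelated, whatever the graph. The proof of [10, Lemma 7.3] identifies the output with a spiked Gaussian, whose coordinates on the support are positively correlated.

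The test in that algorithm computes a unit vector $\hat\theta$ from $n$ observations. It rejects if the empirical variance of $n$ further observations in the direction $\hat\theta$ is at least $1+k\eta_N/4$.

**Proposition 3.1.** *Let $N=12n$, $p\ge 2n$ and $N^{1/4}(\log N)^{5/4}\le k\le N/12$. For every estimator $\hat\theta$, the power of this test against $\mathcal G(N,1/2,k)$ tends to zero.*

For $k=\lfloor N^{0.4}\rfloor$ and $p=2n$, consistent estimators of $\theta$ exist [15], and [10, Theorem 5.2] asserts a total testing error of at most $1/3+o(1)$. That theorem is therefore false. The hardness statements deduced from it are true, by the later reductions [3, 5] or by Section 5.

### 3.2 Optimal rates

We now consider reductions that place the spike on the clique, as the one in [10] is designed to do. Take an off-diagonal $n\times n$ block of the adjacency matrix, and condition on the numbers $r$ and $s$ of clique vertices among its rows and columns. The block, still called $A$, equals one on $R\times S$ and has independent fair bits elsewhere. Here $R$ and $S$ are independent uniform subsets of sizes $r$ and $s$. Under the null all entries are fair bits.

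For a reduction from this block to $n$ observations in $\mathbb R^n$, define
$$
\mathcal D(\Phi)=D\big(\mathcal L_0(W)\,\|\,\mathbb Q_0^n\big)+\mathbb E_S\,D\big(\mathcal L_1(W\mid S)\,\|\,\mathbb Q_{S,\tau}^n\big).
$$
Fix $\epsilon\in(0,1/2)$ and a sufficiently small absolute constant $c_1$. Throughout this subsection $n$ is large in terms of $\epsilon$, and
$$
r,s\le\sqrt n,\qquad n^{-1/2+\epsilon}\le\tau\le c_1\frac{rs}{n\log n}. \tag{5}
$$
In particular $r,s\ge n^\epsilon$. Write
$$\delta=r/n,\qquad \Delta_b=\tau\wedge\frac{\tau^2}{b\delta}.$$

**Procedure.** If $b\delta<2\tau$, output pure noise. Otherwise use Algorithm I. Its first step is the entrywise Gaussianization of [5, 12], and its last step is the noise completion of [4].

> **Algorithm I (sparse mixing).**
>
> 1. Let $\mu=1/(20\sqrt{\log n})$. Let $h_1$ be the $N(\mu,1)$ density conditioned on $x\le\mu+5\sqrt{\log n}$, so that $h_1\le2\phi$. Put $h_0=2\phi-h_1$. Draw $B_{ij}\sim h_{A_{ij}}$ independently.
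> 2. Put $\sigma^2=2n\tau/(\mu^2rsb)$. Draw an $n\times n$ matrix $G$ with i.i.d. entries equal to $\sigma$ and to $-\sigma$ with probability $b/(4n)$ each, and zero otherwise. Redraw until $\|G\|_{\rm op}\le1$ and every row has at most $b$ nonzero entries.
> 3. Output $W=GB+(I-GG')^{1/2}Z$.

The algorithm is $b$-local, since $G$, $Z$ and both possible values of each $B_{ij}$ can be included in $\omega$.

**Theory and discussion.**

**Theorem 3.2.** *Assume (5).*

*(i) For $b\le1/\delta$, the procedure above runs in expected polynomial time and satisfies $\mathcal D(\Phi)\le Cn\Delta_b^2$.*

*(ii) For $b\ge C\delta^{-1}\log n$, a $b$-local reduction based on exhaustive search satisfies $\mathcal D(\Phi)\le1/n$.*

The rate in (i) cannot be improved by nonlinear, adaptive or computationally unbounded reductions.

**Theorem 3.3.** *Assume (5), and let $b\le c_2/\delta$ for a sufficiently small absolute constant $c_2$. For every $b$-local reduction and every $i$,*
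$$
\mathsf{TV}\big(\mathcal L_0(W_i),\mathbb Q_0\big)+\mathbb E_S\,\mathsf{TV}\big(\mathcal L_1(W_i\mid S),\mathbb Q_{S,\tau}\big)\ge c\Delta_b . \tag{6}
$$
*Consequently $\mathcal D(\Phi)\ge c^2n\Delta_b^2$.*

The obstruction is kurtosis. Only a fraction $b\delta$ of the observations see the clique, and these must carry all of the signal. A latent score with variance $\tau$ then has fourth moment at least $\tau^2/(b\delta)$, while a Gaussian score has fourth moment $3\tau^2$. An arbitrary reduction has no explicit latent score, so the proof extracts one by a finite exchangeability argument in the spirit of [8].

If $\sqrt n\tau^2\to0$, the two theorems show that $\mathcal D(\Phi)\to0$ is achievable if and only if $b\delta/(\sqrt n\tau^2)\to\infty$. If $\sqrt n\tau^2$ is bounded away from zero, the required $b$ lies between $c/\delta$ and $C\delta^{-1}\log n$. Taking $n\asymp N$, $r\asymp s\asymp k$ and $\tau\asymp k\eta_N$ gives (3).

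**Remark 3.1.** The proof in [10] claims total variation accuracy $O(1/N)$ given the support. By (6), that accuracy requires $b\gtrsim N/k$ even for a single observation.

**Remark 3.2.** The sharp lower bound is proved in total variation for one observation and in Kullback–Leibler divergence for the whole sample. We do not prove a sharp total variation bound for the whole sample. For $\beta\ge3/8$, we also do not claim that (3) is attained in polynomial time.

## 4 Reduction without Logarithmic Loss

### 4.1 Reduction scheme

For $a_0>0$, let $q$ be the polynomial of degree at most seven satisfying
$$
\int_{-1}^1x^lq(x)\,dx=\mathbb E(Z+a_0)^l-\mathbb EZ^l,\qquad l=0,\dots,7.
$$
It exists because the Gram matrix of the monomials is invertible, and it tends to zero with $a_0$. Fix $a_0\le 1$ such that $|q|\le\phi$ on $[-1,1]$. Then
$$
f_1=\phi+q\mathbf 1_{[-1,1]},\qquad f_0=\phi-q\mathbf 1_{[-1,1]}
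$$
are densities with average $\phi$, and $f_1$ shares its first seven moments with $N(a_0,1)$. Neither depends on the size of the problem. Let $\gamma\in(0,1)$ be the absolute constant from Lemma 6.2, and put $a=\sqrt\gamma\,a_0$.

> **Algorithm II (moment matching and rotation).** The input is $A\in\{0,1\}^{n\times d}$.
>
> 1. Draw $V_{ij}\sim f_{A_{ij}}$ independently, and put $B=\sqrt\gamma\,V+\sqrt{1-\gamma}\,Z$.
> 2. Output $W=HB$, where $H$ is a Haar distributed $n\times n$ orthogonal matrix.

Random rotations were introduced for this problem in [5], where they are applied to a matrix that is already nearly Gaussian. Matching moments by a polynomial on an interval, and hiding the discrepancy in a random direction, are ideas from the statistical query lower bounds of [9]. What is new is that the rotation makes all the non-Gaussian entries of $B$ invisible in total variation, even to an observer who knows the planted columns.

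### 4.2 Theoretical guarantees

**Theorem 4.1.** *If $A$ has i.i.d. fair entries, then $W\sim\mathbb Q_0^n$. Suppose instead that $A$ equals one on a fixed set $R\times S$, with $|R|=r\le\sqrt n$ and $|S|=s$, and has i.i.d. fair entries elsewhere. Then*
$$
\mathsf{TV}\big(\mathcal L(W),\mathbb Q^n_{S,\tau}\big)\le C\Big(\frac{rs}{n}+\frac{s}{r^3}\Big)^{1/2},\qquad\text{where}\quad\tau=a^2\,\frac{rs}{n}.
$$

Thus a clique of diverging size $k=o(\sqrt N)$ yields a Gaussian spike of order $k^2/N$. This is the same order as in the subgaussian reduction of [2].

## 5 Computational Lower Bounds

Hypothesis A of [10] concerns cliques of size at most $N^{1/2-c}$, so it does not distinguish logarithmic factors. We use the range of clique sizes in the standard conjecture, as [3, 5] do.

**Hypothesis B.** *If $k=o(\sqrt N)$, then for every randomized polynomial-time test of $\mathcal G(N,1/2)$ against $\mathcal G(N,1/2,k)$, the sum of the two error probabilities has limit inferior at least $2/3$.*

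Write $\bar s=s\wedge\sqrt n$, and define $\bar s_u,\bar s_v$ likewise. Fix $M>1$ and $c_0\in(0,1)$.

**Theorem 5.1.** *Assume Hypothesis B. Suppose $n\le p,m\le n^{O(1)}$, $s_u\wedge s_v\to\infty$ and $n\lambda^2=o(\bar s_u\bar s_v)$. Then every randomized polynomial-time estimator satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\{L(\hat u,u)>1-c_0\}\ge\frac23 .
$$

**Theorem 5.2.** *Assume Hypothesis B. Suppose $n\le p\le n^{O(1)}$, $s\to\infty$ and $n\lambda^2=o(\bar s^2)$. Then every randomized polynomial-time test $\psi$ and unit-length estimator $\hat\theta$ satisfy*
$$
\liminf_{n\to\infty}\Big(\mathbb Q_0^n\psi+\sup_{\mathbb Q}\mathbb Q(1-\psi)\Big)\ge\frac23,\qquad
\liminf_{n\to\infty}\ \sup_{\mathbb Q}\mathbb Q\{(\hat\theta'\theta)^2<c_0\}\ge\frac23,
$$
*where the suprema are over $\mathcal Q(n,s,p,\lambda)$.*

For $s_u,s_v\le\sqrt n$, only the factor $\log(p+m)$ separates Theorem 5.1 from the sufficient condition (2). We do not remove that factor.

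For $p\asymp n$ and $s\ge\sqrt n$, no gap remains in Theorem 5.2. Detection is hard for every $\lambda\to0$. On the other hand, the largest sample eigenvalue stays bounded under the null, so it detects the spike once $\lambda$ exceeds a constant.

**Remark 5.1.** If the sparsities are at least $n^c$ and the $o(1)$ factors are $O(n^{-c})$, the proof uses only cliques of size at most $N^{1/2-c'}$. Hypothesis A then suffices, which recovers Theorems 5.1, 5.3 and 5.4 of [10].

## 6 Proofs

### 6.1 Proofs of Theorem 3.1 and Proposition 3.1

*Proof of Theorem 3.1.* We find a statistic that separates the two models and is insensitive to a few observations. We then couple the two outputs.

**Step 1.** With $\mathrm{sgn}(0)=1$, define
$$
T=\sup_{x,y}\frac1n\sum_{i=1}^n\mathrm{sgn}(x'X_i)\,\mathrm{sgn}(y'Y_i),
$$
where $x,y$ are nonzero, $\|x\|_0\le s_u$ and $\|y\|_0\le s_v$. By Sauer's lemma, these functions realize at most $(epd/s_u)^{s_u}(emd/s_v)^{s_v}$ sign patterns on $d\ge\max(s_u,s_v)$ points. Their VC dimension is therefore at most $C(s_u\log(ep)+s_v\log(em))$.

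Under $\mathcal P_0$ each function has mean zero. The expected supremum of the empirical process of a class of VC dimension $d_0$ is at most $C\sqrt{d_0/n}$ [14, Theorem 8.3.23], so $\mathbb ET\le\lambda/10$. The bounded differences inequality gives
$$\mathbb P(T>\lambda/5)\le e^{-n\lambda^2/200}.$$

Under $\mathcal P$, the choice $(x,y)=(u,v)$ has mean $\frac2\pi\arcsin\lambda_1\ge3\lambda/5$. Hoeffding's inequality gives
$$\mathbb P(T<2\lambda/5)\le e^{-n\lambda^2/50}.$$
Both bounds extend to mixtures.

**Step 2.** Draw $A^{(0)}\sim\mathcal G(N,1/2)$, and form $A^{(1)}$ by adding a clique on an independent uniform set $K$ of size $k$. Run $\Phi$ on both matrices with the same $\omega$.

The set of rows read by observation $i$ on input $A^{(0)}$ is independent of $K$, so it meets $K$ with probability at most $bk/N$. Rows outside $K$ are the same in both matrices. If the set misses $K$, the two runs therefore return the same $i$th observation. By Markov's inequality, the probability that at least $n\lambda/10$ observations differ is at most $10bk/(N\lambda)$.

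Changing one observation changes $T$ by at most $2/n$. Hence the events $T^{(0)}\le\lambda/5$ and $T^{(1)}\ge2\lambda/5$ together force at least $n\lambda/10$ differences. By Step 1 they occur together with probability at least $1-\mathrm{err}(\Phi)-2e^{-n\lambda^2/200}$. This proves the theorem. ∎

*Proof of Proposition 3.1.* In [10], $\mu_i^2\le9\eta_N\log N$. The two functions in (4) are nonnegative and sum to at most $2\phi$. Gaussian tail bounds show that their normalizing constants are $1+O(N^{-3})$. Each density is thus at most $3\phi$, and their average is at most $(1+CN^{-3})\phi$.

Condition on the clique. The rows of $W$ are then independent, so we may also condition on $\hat\theta$. Given the graph and $\mu_i$, the entries of $W_i$ are independent and symmetric. For $i>n$ this gives
$$
\mathbb E(\hat\theta'W_i)^2=\sum_j\hat\theta_j^2\,\mathbb EW_{ij}^2,\qquad \mathbb E(\hat\theta'W_i)^4\le C .
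$$
The first quantity is at most $1+CN^{-3}$ for rows outside the clique, and at most $3$ for the at most $k$ remaining rows. By Chebyshev's inequality, the test statistic is at most $1+2k/n+O_P(n^{-1/2})$. The assumption on $k$ implies $k/n+n^{-1/2}=o(k\eta_N)$, so the rejection probability tends to zero. ∎

### 6.2 Proof of Theorem 3.2

We need a one-dimensional estimate.

**Lemma 6.1.** *Let $g=\alpha\sum_{j=1}^re_j$, where the $e_j$ are i.i.d. and symmetric on $\{0,\pm1\}$ with $\mathbb P(e_j\ne0)=\nu/r$. Assume $0<\alpha\le1$ and $\nu\le1/2$, and put $\tau=\nu\alpha^2$. Let $f$ and $f_*$ be the densities of $g+Z$ and $N(0,1+\tau)$. Then*
$$
D(f\|f_*)\le C\tau^4/\nu^2,\qquad \int f\log^2(f/f_*)\le C .
$$

*Proof.* Put $\kappa=\tau^4/\nu^2=\nu^2\alpha^8\le 1$. Then $\mathbb Eg^4\le\alpha^4(\nu+3\nu^2)\le3\sqrt\kappa$. Both densities lie between $\phi/2$ and $1$, since $\mathbb P(g=0)\ge1/2$. Hence $|\log(f/f_*)(y)|\le C(1+y^2)$, which gives the second claim.

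The event $|g|>1$ requires at least two nonzero summands. Therefore
$$
\mathbb E\big[(1+g^2)\mathbf 1\{|g|>1\}\big]\le2\alpha^8\sum_{j\ge2}j^8\frac{\nu^j}{j!}\le C\kappa. \tag{7}
$$
Let $g_\circ$ have the law of $g$ given $|g|\le1$, and let $f_\circ$ be the density of $g_\circ+Z$. Since $D(N(x,1)\|f_*)\le1+x^2$, convexity and (7) give $D(f\|f_*)\le D(f_\circ\|f_*)+C\kappa$.

Let $g_*\sim N(0,\tau)$. Expanding in Hermite polynomials,
$$
D(f_\circ\|f_*)\le2\int\frac{(f_\circ-f_*)^2}{\phi}=2\sum_{l\ge1}\frac{(\mathbb Eg_\circ^l-\mathbb Eg_*^l)^2}{l!}.
$$
The odd terms vanish, and $|\mathbb Eg_\circ^2-\tau|\le C\kappa$ by (7). For even $l\ge4$, we have $\mathbb Eg_\circ^l\le2\mathbb Eg^4\le6\sqrt\kappa$ and $(\mathbb Eg_*^l)^2/l!\le\tau^l$. The sum is at most $C(\kappa+\tau^4)\le C\kappa$. ∎

*Proof of part (i).* If $b\delta<2\tau$, then $\mathcal D(\Phi)=nD(\mathbb Q_0\|\mathbb Q_{S,\tau})\le n\tau^2/4\le n\Delta_b^2$.

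Assume now that $b\delta\ge2\tau$, so that $b\ge n^\epsilon$. Under the null $B$ is standard Gaussian, and hence so is $W$. For the planted case, fix $R$ and $S$.

**Step 1.** We use the following consequence of [1, Corollary 3.12]. Let an $n\times n$ matrix have independent, symmetrically distributed entries bounded by one, with variances summing to at most $b$ in each row and column. Then its operator norm exceeds $4\sqrt b$ with probability at most $2ne^{-cb}$.

By (5), $4\sigma\sqrt b\le1$. Together with a Chernoff bound for the row supports, this shows that a draw of $G$ is rejected with probability at most $3ne^{-cb}$.

Let $G^\circ$ be an unconditioned draw, and let $\mathbb P^\circ$ be the law of $\mu\,G^\circ\mathbf 1_R\mathbf 1_S'+Z$. If the planted entries of $B$ were exactly $N(\mu,1)$, then given $G$ the output would have the law of $\mu\,G\mathbf 1_R\mathbf 1_S'+Z$. There are $rs\le n$ planted entries, and $h_1(x)\le\phi(x-\mu)/(1-n^{-12})$. The actual law $\mathbb P$ of $W$ therefore satisfies
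$$
d\mathbb P/d\mathbb P^\circ\le1+n^{-10}. \tag{8}
$$

**Step 2.** Under $\mathbb P^\circ$ the rows are i.i.d., and their components orthogonal to $\mathbf 1_S$ are independent standard Gaussian vectors. The components $y_i=\mathbf 1_S'W_i/\sqrt s$ have the density $f$ of Lemma 6.1, with $\nu=b\delta/2$ and $\alpha^2=\mu^2\sigma^2s=\tau/\nu\le1$.

Put $\ell=\sum_i\log(f/f_*)(y_i)=\log(d\mathbb P^\circ/d\mathbb Q_{S,\tau}^n)$. By (8), $\chi^2(\mathbb P\|\mathbb P^\circ)\le n^{-10}$. The Cauchy–Schwarz inequality and Lemma 6.1 give
$$
D(\mathbb P\|\mathbb Q^n_{S,\tau})\le n^{-10}+\mathbb E^\circ\ell+\big(n^{-10}\,\mathbb E^\circ\ell^2\big)^{1/2}\le Cn\Delta_b^2+Cn^{-4}.
$$
Since $n\Delta_b^2\ge n\tau^4\ge1/n$, part (i) follows. ∎

*Proof of part (ii).* Read the first $\lceil C\delta^{-1}\log n\rceil$ rows. Let $\hat S$ be a set of $s$ columns maximizing the number of these rows that are identically one on it. Put $j_0=\lceil6\log_2n\rceil$. Output a draw from $\mathbb Q^n_{\hat S,\tau}$ if the maximum is at least $j_0$, and from $\mathbb Q_0^n$ otherwise.

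Since $s\ge n^\epsilon$, Chernoff and union bounds show that each of the following has probability at most $n^{-4}$:

- (a) fewer than $j_0$ planted rows are read;
- (b) the unplanted columns contain a $j_0\times\lceil s/10\rceil$ submatrix of ones;
- (c) some unplanted row has at least $0.9s$ ones in $S$;
- (d) some unplanted column equals one on the first $j_0$ planted rows.

Under the null, the output is correct unless (b) occurs. In the planted case, suppose none of these events occurs. A set $S'$ with $|S'\setminus S|\ge s/10$ scores less than $j_0$, by (b). Any other $S'\ne S$ gains no unplanted row, by (c), and loses a planted row, by (d). Hence $\hat S=S$, and its score is at least $j_0$ by (a).

Every incorrect output law has divergence at most $Cn$ from the target. Convexity gives $\mathcal D(\Phi)\le Cn^{-3}\le 1/n$. ∎

### 6.3 Proof of Theorem 3.3

Fix $i$, and let $\Delta$ denote the left side of (6). We derive an inequality that every local reduction obeys, and then show that the Gaussian model violates it.

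**Step 1.** We may assume that exactly $b$ distinct rows are read. Given $S$, the rows of $A$ together with their indicators of membership in $R$ are exchangeable. Adaptive selection therefore does not affect the joint law of $S$ and the sequence of rows read. We may thus assume that $W_i$ is a function of $\omega$ and the first $b$ rows.

Let $J$ be the number of planted rows among these, and put $\pi_1=\mathbb P(J\ge1)\le b\delta$. Given $J=0$, the vector $W_i$ has its null law and is independent of $S$.

Let $\mathcal V$ consist of $\omega$, $R$ and the first $b$ rows. Let $\Gamma$ be the set of columns on which all $J$ planted rows equal one. Given $\mathcal V$, the set $S$ is uniform among the $s$-subsets of $\Gamma$.

Put $n_0=\lceil n^{1-\epsilon}\rceil$. Given $J$, the size $|\Gamma|$ stochastically dominates $\mathrm{Bin}(n,2^{-J})$. Also $\mathbb P(J\ge j)\le1/j!$. Taking $j=\lfloor(\epsilon/2)\log_2n\rfloor$ and applying a Chernoff bound gives
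$$\mathbb P(|\Gamma|<n_0)\le n^{-2}.$$

**Step 2.** Let $h=\lfloor s/2\rfloor$. Independently of everything else, draw $\rho$ so that $\rho h$ is distributed as the size of the intersection of two independent uniform $h$-subsets of an $n_0$-set. Then draw $(S_1,S_2)$ uniformly among the pairs of $h$-subsets of $S$ with $|S_1\cap S_2|=\rho h$. Define the bounded variables
$$
F_l=e^{-1/2}-\cos\Big(h^{-1/2}\sum_{j\in S_l}W_{ij}\Big),\qquad l=1,2 .
$$

Condition on $\mathcal V$, and suppose that $\mathcal H=\{J\ge1,\ |\Gamma|\ge n_0\}$ holds. The law of $(S_1,S_2)$ is invariant under permutations of $\Gamma$, so it is determined by the law of $|S_1\cap S_2|$. It can therefore also be generated by choosing a uniform $n_0$-subset of $\Gamma$ and then two independent uniform $h$-subsets of it.

Since $W_i$ is fixed given $\mathcal V$, the pair $(F_1,F_2)$ is a mixture of i.i.d. pairs. Thus $\mathbb E[F_1F_2\mid\mathcal V]\ge(\mathbb E[F_1\mid\mathcal V])^2$ on $\mathcal H$. The Cauchy–Schwarz inequality gives
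$$
\big(\mathbb E[F_1\mathbf 1_{\mathcal H}]\big)^2\le b\delta\;\mathbb E[F_1F_2\mathbf 1_{\mathcal H}]. \tag{9}
$$

**Step 3.** Suppose that $W_i\sim\mathbb Q_{S,\tau}$ exactly, and put $t=\tau h/s\in[\tau/3,\tau/2]$. Given $\rho$, the two normalized sums are Gaussian with variance $1+t$ and covariance $\rho+t$. Hence
$$
\mathbb EF_1=e^{-1/2}(1-e^{-t/2}),\qquad
\mathbb EF_1F_2=(\mathbb EF_1)^2+e^{-1-t}\,\mathbb E[\cosh(\rho+t)-1].
$$
By (5),
$$\mathbb E\rho^2\le(h/n_0)^2+1/n_0\le2n^{-1+2\epsilon}\le2\tau^2.$$
So $\mathbb EF_1\ge c\tau$ and $\mathbb EF_1F_2\le C\tau^2$. Under $\mathbb Q_0$, the same formulas with $t=0$ give $\mathbb EF_1=0$ and $\mathbb EF_1F_2\ge0$.

Return to the reduction. Let $\mathbb E_0$ denote expectation when $W_i$ has its null law and $S$ is independent of it. For $F=F_1$ and $F=F_1F_2$, Step 1 gives
$$
\mathbb E[F\mathbf 1_{\mathcal H}]=\mathbb EF-(1-\pi_1)\mathbb E_0F+O(n^{-2}).
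$$
Replacing the two expectations on the right by their Gaussian values costs at most $C\Delta$. Since $n^{-2}=o(\tau^2)$, inequality (9) becomes
$$
(c\tau-C\Delta)_+^2\le Cb\delta\,(\tau^2+\Delta).
$$
If $b\delta\le c_2$ and $c_2$ is small enough, this forces $\Delta\ge c'\tau$ or $\Delta\ge c'\tau^2/(b\delta)$. This proves (6).

Finally, the divergence from a product measure is at least the sum of the divergences of the marginals. Pinsker's and Jensen's inequalities then give $\mathcal D(\Phi)\ge c^2n\Delta_b^2$. ∎

### 6.4 Proof of Theorem 4.1

A planted entry of $B$ has the form $a+\xi$, where $\xi=\sqrt\gamma(V-a_0)+\sqrt{1-\gamma}Z$ and $V\sim f_1$. Define
$$
\Psi(w)=\mathbb Ee^{w\xi-w^2/2}\quad(w\in\mathbb C),\qquad \varrho(x)=x^2\wedge x^8\quad(x\ge0).
$$

**Lemma 6.2.** *For a sufficiently small absolute constant $\gamma$ and all $w_1,w_2\in\mathbb C$,*
$$|\Psi(w_1+w_2)|^2\le\exp\{\varrho(|w_1|)/2+\varrho(|w_2|)/2\}.$$

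*Proof.* Let $\Psi_0(w)=\mathbb Ee^{w(V-a_0)-w^2/2}$. Since $f_1\le2\phi$, this function is entire and $|\Psi_0(w)|\le2e^{|w|+|w|^2/2}$. Moment matching gives $\Psi_0(w)=1+O(|w|^8)$ for $|w|\le1$. Hence $|\Psi_0(w)|^2\le e^{C_0\varrho(|w|)}$ on $\mathbb C$, for some $C_0\ge1$.

Now $\Psi(w)=\Psi_0(\sqrt\gamma w)$. Moreover $\varrho(\sqrt\gamma x)\le\gamma\varrho(x)$ and $\varrho(x+y)\le2^8(\varrho(x)+\varrho(y))$. Take $\gamma=2^{-9}/C_0$. ∎

Let $\Lambda$ be the density of $r$ independent copies of $\xi$ with respect to $N(0,I_r)$. It is square integrable, because $a+\xi$ has density at most $2\phi$. Put $P=\mathbf 1\mathbf 1'/r$.

**Lemma 6.3.** *Let $z,\tilde z$ be jointly Gaussian and each $N(0,I_r)$. Suppose their cross-covariance is $P+E$, where $PE=EP=0$ and $t=\|E\|_{\rm op}\le1$. Then*
$$
\mathbb E\,\Lambda(z)\Lambda(\tilde z)\le\exp(Crt^4+Cr^{-3}).
$$

*Proof.* Write $\prod_{j=1}^r\Psi(w_j)=\sum_l\langle T_l,w^{\otimes l}\rangle/l!$ with real symmetric tensors $T_l$. These are the Hermite coefficients of $\Lambda$. Mehler's formula [11] gives
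$$
\mathbb E\,\Lambda(z)\Lambda(\tilde z)=\sum_l\frac1{l!}\big\langle T_l,(P+E)^{\otimes l}T_l\big\rangle .
$$
Put $\Omega=P+tI$. If $t>0$, then $P+E=\Omega^{1/2}K_0\Omega^{1/2}$, where $K_0=P/(1+t)+E/t$ is a contraction. If $t=0$, then $P+E=\Omega$. In either case the $l$th term is at most $\langle T_l,\Omega^{\otimes l}T_l\rangle/l!$.

Let $\zeta_0,\dots,\zeta_r$ be independent standard complex Gaussians, so that each $|\zeta_j|^2$ is standard exponential. The vector with entries $w_j=\sqrt t\,\zeta_j+\zeta_0/\sqrt r$ has covariance $\Omega$. By Wick's formula, the variables $\langle T_l,w^{\otimes l}\rangle$ are orthogonal, with squared norms $l!\langle T_l,\Omega^{\otimes l}T_l\rangle$. Using Lemma 6.2,
$$
\mathbb E\,\Lambda(z)\Lambda(\tilde z)\le\mathbb E\prod_{j=1}^r|\Psi(w_j)|^2
\le\Big(\mathbb Ee^{\varrho(\sqrt t|\zeta_1|)/2}\Big)^r\;\mathbb Ee^{r\varrho(|\zeta_0|/\sqrt r)/2}.
$$
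Apply $e^y\le1+ye^y$, and note that $\mathbb E|\zeta_0|^8e^{|\zeta_0|^2/2}<\infty$. The two expectations on the right are at most $1+Ct^4$ and $1+Cr^{-3}$, respectively. ∎

*Proof of Theorem 4.1.* Unplanted entries of $B$ are i.i.d. $N(0,1)$, which gives the null statement. In the planted case, the columns of $W$ outside $S$ are standard Gaussian and independent of the rest, so we discard them. We may assume that $rs/n+s/r^3$ is smaller than a suitable constant, since otherwise the bound is trivial.

**Step 1.** The remaining columns of $B$ form the matrix $a\mathbf 1_R\mathbf 1'+\Xi$. The entries of $\Xi$ are independent, distributed as $\xi$ in the rows of $R$ and standard normal elsewhere.

Let $O$ be an independent Haar element of the group of orthogonal matrices fixing $\mathbf 1_R$. Since $HO$ is Haar distributed, the output has the law of $H(a\mathbf 1_R\mathbf 1'+O\Xi)$. The columns of $\Xi$ are i.i.d., and the quotient of two independent copies of $O$ has the law of $O$. Therefore
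$$
1+\chi^2\big(\mathcal L(O\Xi)\,\|\,\mathcal L(Z)\big)=\mathbb E_O\Big[\mathbb E_z\,\Lambda(z_R)\Lambda((Oz)_R)\Big]^s,\qquad z\sim N(0,I_n).
$$
Both $O$ and $O'$ fix $\mathbf 1_R$. The $R\times R$ block of $O$ thus equals $P+E$ with $PE=EP=0$. By Lemma 6.3, with $t=\|E\|_{\rm op}$,
$$
1+\chi^2\le\mathbb E\exp(Crs\,t^4+Cs/r^3). \tag{10}
$$

**Step 2.** The variable $t$ is the supremum of $x'Oy$ over unit vectors $x,y$ supported on $R$ and orthogonal to $\mathbf 1_R$. For fixed $x,y$, the spherical cap bound gives $\mathbb P(x'Oy>t_0)\le e^{-(n-1)t_0^2/2}$. Using $1/4$-nets of size at most $9^r$, we get
$$
\mathbb P(t>t_0)\le\exp(5r-nt_0^2/16).
$$
We can therefore couple $t$ with a standard exponential variable $\mathcal E$ so that $nt^2\le80r+16\mathcal E$.

If $\mathcal E\le5r$, then $t^4\le(160r/n)^2\le C/n$. Otherwise $t^4\le t^2\le32\mathcal E/n$. In both cases $t^4\le C(1+\mathcal E)/n$, and (10) yields
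$$\chi^2\le C(rs/n+s/r^3).$$
We may thus replace $O\Xi$ by $Z$ at a total variation cost of $C(rs/n+s/r^3)^{1/2}$.

**Step 3.** Let $g\sim N(0,I_n)$. The matrix $H(a\mathbf 1_R\mathbf 1'+Z)$ has the law of $a\sqrt r\,(g/\|g\|)\mathbf 1'+Z$. The target is the law of $a\sqrt{r/n}\,g\mathbf 1'+Z$. By joint convexity, the divergence between them is at most
$$
\frac\tau2\,\mathbb E(\|g\|-\sqrt n)^2\le\frac{\tau}{2n}\,\mathbb E(\|g\|^2-n)^2=\tau\le\frac{rs}n .
$$
Pinsker's inequality and the triangle inequality finish the proof. ∎

### 6.5 Proofs of Theorems 5.1 and 5.2

We control the sparsity by subsampling columns, as in [2, 3], and turn an estimator into a test with held-out observations, as in [10].

**Step 1.** Define
$$
\epsilon_n=\max\Big\{\Big(\frac{n\lambda^2}{\bar s_u\bar s_v}\Big)^{1/8},\ (\bar s_u\wedge\bar s_v)^{-1/4}\Big\}\to0,\qquad N=4n,\qquad k=\lfloor\epsilon_n\sqrt n\rfloor .
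$$
Choose three disjoint vertex sets of sizes $2n$, $\lfloor\bar s_u\sqrt n\rfloor$ and $\lfloor\bar s_v\sqrt n\rfloor$. Apply Algorithm II to the block whose rows are the first set and whose columns are the other two. Assign the two groups of columns to $X$ and $Y$, and append independent $N(0,1)$ coordinates to reach dimensions $p$ and $m$. Under the null this gives $2n$ standard Gaussian observations.

Under the alternative, let $R,S_u,S_v$ be the clique vertices in the three sets. Their sizes are hypergeometric with diverging means. Up to factors $1+o_P(1)$, they equal $k/2$, $\epsilon_n\bar s_u/4$ and $\epsilon_n\bar s_v/4$.

Put $S=S_u\cup S_v$ and $\eta=a^2|R|/(2n)$. By Theorem 4.1, with probability tending to one over the clique, the output is within $o(1)$ in total variation of $2n$ draws from $N(0,I+\eta\mathbf 1_S\mathbf 1_S')$.

Put $\tau_u=\eta|S_u|$ and $\theta_u=\mathbf 1_{S_u}/\sqrt{|S_u|}$, and define $\tau_v,\theta_v$ likewise. This Gaussian law satisfies (1) with
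$$
\Sigma_x=I+\tau_u\theta_u\theta_u',\qquad u=\frac{\theta_u}{\sqrt{1+\tau_u}},\qquad \lambda_1^2=\frac{\tau_u\tau_v}{(1+\tau_u)(1+\tau_v)} .
$$
Moreover $\tau_u=(1+o_P(1))\bar\tau_u$, where $\bar\tau_u=a^2\epsilon_n^2\bar s_u/(16\sqrt n)$, and similarly for $v$. The choice of $\epsilon_n$ ensures that
$$\bar\tau_u,\bar\tau_v\to0,\qquad \sqrt n\,\bar\tau_u\to\infty,\qquad \sqrt{\bar\tau_u\bar\tau_v}/\lambda\to\infty.$$
Hence $n$ draws from this law form a member of $\mathcal P$ with probability tending to one.

**Step 2.** Compute $\hat u$ from the first $n$ observations. Accept the null if $\hat u=0$. Otherwise put $w=\hat u/\|\hat u\|$, and reject when
$$
\frac1n\sum_{i>n}(w'X_i)^2\ge1+c_0\bar\tau_u/4. \tag{11}
$$
Under the null the left side is distributed as $\chi^2_n/n$, so the type I error tends to zero.

Suppose $L(\hat u,u)\le1-c_0$. Then the squared cosine between $\Sigma_x^{1/2}\hat u$ and the unit vector $\Sigma_x^{1/2}u$ is at least $c_0$. This gives $(1+\tau_u)(w'\theta_u)^2\ge c_0$. The variance of $w'X_i$ is therefore at least $1+c_0\tau_u/2$, and (11) holds with probability tending to one.

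The total error of the test is thus at most $\sup_{\mathcal P}\mathbb P\{L(\hat u,u)>1-c_0\}+o(1)$. Since $k=o(\sqrt N)$, Hypothesis B gives Theorem 5.1.

**Step 3.** For Theorem 5.2, take $s_u=s_v=s$ and $m=p$, and keep only $X$. Replace each of the first $n$ observations by $\sqrt t\,X_i+\sqrt{1-t}\,Z_i$, where $t=2\lambda/\bar\tau_u\to0$. The null law is unchanged. Under the alternative the spike becomes $2\lambda(1+o_P(1))$, which lies in $[\lambda,3\lambda]$ with probability tending to one.

Applying $\psi$ to these observations proves the first claim. Using $w=\hat\theta$ in (11) proves the second.

Under the conditions of Remark 5.1, $\epsilon_n=O(n^{-c'})$, which justifies that remark. ∎
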